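# Beyond Tight Frames: A Sharp Logarithmic Coding Gain for Linear Solvers with Soft Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coded linear inverse solver of Yang, Grover and Kar, $n$ workers iterate on linear combinations of $k$ problems, and a linear decoder treats unfinished results as soft errors. The best generator matrix was left open. We study this question at a fixed rate $R=k/n$, with i.i.d. worker error levels and unrestricted block length. When the residuals are uncorrelated, as in a limit of PageRank iterations on a directed cycle, unit-norm tight frames such as Fourier codes cannot go below an explicit mean-squared error $m$. We construct non-tight codes that can. Over all straggler distributions, the largest factor by which a code can beat $m$ is $(1+o(1))R\ln(1/m)/\ln\frac1{1-R}$ as $m\to0$. For the worst-case linear system, the same upper bound holds and one eighth of it is attained. For every distribution of error levels bounded away from zero, we also determine the optimal error with uncorrelated residuals up to a doubly logarithmic factor.

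**Index Terms.** Coded computing, stragglers, iterative linear solvers, tight frames, lower bounds.

## I. Introduction

A worker that is interrupted during an iterative computation still holds an approximate answer. Yang, Grover and Kar [1] built a coded linear solver on this observation. They encode $k$ right-hand sides with a generator matrix $G$, let $n$ workers iterate until a deadline, and decode by weighted least squares. They bound the mean-squared error (MSE) from above, show that a Fourier code beats replication under suitable conditions, and ask which code is best. Their paper gives no lower bound that applies to all codes.

Work on analog codes suggests that the answer should be a unit-norm tight frame. Such frames are optimal when all noise levels are equal [2]. For random erasures, Haikin and Zamir [3] gave evidence that equiangular tight frames are asymptotically optimal, and this conjecture is developed in [4], [5]. The limiting spectra of their random subframes were determined in [6]. Tight frames have accordingly been proposed for distributed optimization [7] and coded computation [8]. We show that, for soft stragglers, every such frame can be worse than the best code by an unbounded factor.

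To see why, suppose that slightly fewer than $k$ workers converge. A few directions in the space of problems must then be read from the stragglers. A tight frame places the same energy $n/k$ in every direction, so the missing directions receive no more than the others.

Suppose instead that we split the workers into groups of size $D$. All members of a group receive the same problem, each with a faint random combination of the unassigned problems added. Two fast members can cancel the shared problem and reveal an equation about the unassigned ones, so their work is not wasted. If there are enough such equations, the only missing problems belong to groups with no fast member. Each of these has $D$ stragglers working on it. The encoder has thus concentrated the stragglers' effort on the missing directions without knowing who will straggle. Groups with no fast member must still be frequent enough to account for the shortage, which limits $D$ to a logarithm. We prove that no code can get around this limit.

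Our contributions, all for i.i.d. workers and linear decoding, are as follows.

- We propose a grouped code and prove a lower bound for all codes. For uncorrelated residuals, they agree up to a doubly logarithmic factor, and up to a constant if there are boundedly many error levels (Theorems III.1 and III.2).
- We find the largest possible gain over tight frames. The leading constant is exact for uncorrelated residuals and within a factor of eight for the worst-case system (Theorem IV.1).
- For uncorrelated residuals and long deadlines, we show that tight frames are order-optimal when speeds have a regular density. They lose a factor of order $\sqrt{T_{\rm dl}}$ when there are two speeds and the rate equals the fraction of fast workers (Theorem IV.2).

## II. System Model and Problem Formulation

### A. Coded Iterations and Straggler Profiles

We use the architecture of [1]. The problems share an iteration $x\mapsto Bx+Kr$. Their solutions are the i.i.d. columns of an $N\times k$ matrix $X$. After centering and scaling, each column has mean zero and covariance $C$ with $\operatorname{tr}C=1$.

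A *code* is a matrix $G=[g_1,\dots,g_n]$ with $k$ rows. Worker $i$ starts from zero, completes $l_i$ iterations on its coded input, and returns
$$y_i=Xg_i-B^{l_i}Xg_i .$$
The decoder chooses a $k\times n$ matrix $L$ and outputs $\hat X=[y_1,\dots,y_n]L^\top$. The *error* is $\frac1k\mathbb E\|\hat X-X\|_F^2$.

The decoder can undo any scaling of a column, so we take $\|g_i\|=1$. A code is *tight* if $GG^\top=(n/k)I$. Every code formed from rows of a Fourier matrix is tight. Our constructions are real, and our lower bounds also hold for complex codes, with conjugate transposes. We fix a rational rate $R=k/n\in(0,1)$ and write $q=1-R$. Positive constants $c_R$ and $C_R$ depend only on $R$.

**Assumption 1.** Each worker has an error level $\lambda_i\in(0,1]$, known to the decoder, such that $\operatorname{tr}(B^{l_i}C(B^{l_i})^\top)\le\lambda_i$. The pairs $(l_i,\lambda_i)$ are i.i.d. and independent of $X$. The law $\nu$ of $\lambda_i$ is supported away from zero.

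We call $\nu$ the *profile* and $w_i=1/\lambda_i$ the *precision*. The encoder knows $\nu$ but not the realized levels. An *instance* is any choice of $N$, $B$ and distributions that satisfies Assumption 1 for $\nu$.

### B. Two Measures of Error

Let $\Lambda=\operatorname{diag}(\lambda_i)$ and $F=I+\sum_iw_ig_ig_i^\top$. The *uncorrelated error* is
$$M(G)=\tfrac1k\,\mathbb E\operatorname{tr}F^{-1}.$$
It is the optimal error when the residuals have MSE $\lambda_i$ and are uncorrelated with each other and with the solutions. Let $M^*$ be its infimum over codes of rate $R$ and all lengths.

The *worst-case error* $W(G)$ is the infimum, over decoders $L=L(\Lambda)$, of the supremum of the error over instances. It is the best guarantee that can be given in terms of the profile.

**Lemma II.1.** For every code and profile, there is a sequence of instances on which the optimal error tends to $M(G)$, even if the decoder knows all $l_i$. In these instances, $B$ is the PageRank iteration matrix of a directed $N$-cycle with teleport probability $N^{-2}$. Moreover,
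$$M(G)\le W(G)\le(1+\|GG^\top\|)\,M(G).$$

The proof is in Section VI-A.

### C. The Benchmark for Tight Codes

Define
$$\phi(t)=\mathbb E\frac{wt}{1+wt},\qquad \psi(t)=\mathbb E\frac{t}{1+wt}=t(1-\phi(t)).$$
Both functions are strictly increasing. Define $t_\nu\in(0,1)$ and $m$ by
$$\phi(t_\nu)+R\psi(t_\nu)=R,\qquad m=\psi(t_\nu).\tag{1}$$
Since $\phi(t_\nu)\le R$, we have $qt_\nu\le m\le t_\nu$.

**Lemma II.2.** Every tight code has $M(G)\ge m$. Every code with $M(G)\le m$ satisfies $\mathbb E\operatorname{tr}(GG^\top F^{-1})\ge nm$. For every $G$ of rank $k$, normalized or not, the error bound in [1, Theorem III.1] satisfies
$$\tfrac1k\|GG^\top\|\,\mathbb E\operatorname{tr}(G\Lambda^{-1}G^\top)^{-1}\ge m/R.$$

The proof, in Section VI-B, combines the leave-one-out identity familiar from [9] with a convexity argument for leverage scores of the kind used by Mourtada [10].

The value $m$ is approached by codes made of random Fourier rows. Indeed, by [11], two independent diagonal matrices with bounded i.i.d. entries are asymptotically free after one is conjugated by the Fourier matrix, and (1) is the resulting $S$-transform relation. We use this known fact only to interpret $m$ as the optimum among tight codes.

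## III. Grouped Codes for Linear Inverse Problems

### A. The Grouped Coded Linear Inverse Algorithm

Algorithm 1 adds a local repetition layer to a dense layer. The layout is reminiscent of superposition coding [12] and of codes with locality [13].

> **Algorithm 1: Grouped Coded Linear Inverse**
>
> **Parameters:** group size $D\ge2/R$, grouped fraction $f\in[0,1]$, amplitude $\varepsilon>0$, leakage $\sigma\in[0,1]$.
>
> **Encoding:** Form $n_g=\lfloor fn/D\rfloor$ disjoint groups of $D$ workers. Call problem $a\le n_g$ the *head* of group $a$, and call the remaining problems the *tail*. Draw vectors $\xi_i\in\mathbb R^k$ with independent centered Gaussian entries, of variance $\sigma/n$ on heads and $1/n$ on the tail. Set $\hat g_i=e_a+\varepsilon\xi_i$ if worker $i$ is in group $a$, and $\hat g_i=\varepsilon\xi_i$ if it is ungrouped. Use $g_i=\hat g_i/\|\hat g_i\|$.
>
> **Parallel computing:** Each worker iterates until the deadline and returns its last iterate.
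>
> **Decoding:** Use $L=F^{-1}G\Lambda^{-1}$.

Each worker still receives one input and returns one vector. Encoding and decoding cost $O(nkN)$ operations for $N\ge n$, as in [1]. Our worst-case result uses the same encoder with the cancellation decoder described in Section VI-F.

### B. Bounds on the Performance of the Grouped Code

**Lemma III.1.** Let $0<s\le u\le1$, and define
$$Z_d=\Big(\frac1u+\sum_{i=1}^d\frac1{\lambda_i+s}\Big)^{-1}.$$
Suppose that an integer $D\ge2/R$ and $f\in[0,1]$ satisfy
$$(1-f)\phi(s)+f\,\mathbb E\phi(s+Z_{D-1})\ge R(1-s).\tag{2}$$
Then the codes of Algorithm 1 give $M^*\le 8R^{-2}\,(s+f\,\mathbb EZ_D/D)$.

The proof is in Section VI-C. Choosing the parameters leads to the increasing function
$$h(z)=z\ln(1+1/z),$$
which takes the place of $z/(1+z)$. Let $m_*\in(0,1)$ be the unique solution of
$$\mathbb E\,h(wm_*)=R(1-m_*).\tag{3}$$

**Theorem III.1.** For every profile,
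$$M^*\le C_R\min\{m,\;Jm_*\},\qquad J=\min\big\{|\operatorname{supp}\nu|,\ \lceil\log_2\ln(e/m_*)\rceil\big\}.$$

*Proof overview.* In (2), a group contributes $Z_{D-1}$ for each of its $D$ members, while its head is charged only once in the error. We divide the stragglers into at most $J$ classes and fit $D$ to the most useful class. See Section VI-D.

### C. A Lower Bound for All Codes

**Theorem III.2.** For every profile and every code of rate $R$, of any length,
$$W(G)\ge M(G)\ge c_R\,m_*.$$

*Proof overview.* A straggler is useful only when its coded solution is hard to predict from the other workers. We show that these prediction errors, suitably truncated, are dominated in the increasing concave order by a Pareto variable of scale $O(M(G))$. Averaging $z/(1+z)$ over a Pareto scale factor gives $h$. The main step is a selection lemma for arbitrary unit vectors, proved with a barrier argument. See Section VI-E.

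## IV. Comparison with Tight Codes

### A. The Largest Gain before a Deadline

Let
$$\kappa_R=\frac{R}{\ln(1/(1-R))}.$$

**Theorem IV.1 (The logarithmic gain is sharp).**

(a) As $m\to0$, uniformly over profiles and codes of rate $R$,
$$W(G)\ge M(G)\ge(1-o(1))\frac{m}{\kappa_R\ln(1/m)}.$$

(b) There is a sequence of two-point profiles with $m\to0$, and grouped codes of rate $R$, such that
$$M(G)\le(1+o(1))\frac{m}{\kappa_R\ln(1/m)}.$$

(c) There is a sequence of profiles with $m\to0$, and grouped codes of rate $R$, such that
$$W(G)\le\frac{8m}{\kappa_R\ln(1/m)}.$$

Part (c) allows arbitrary correlation between the residuals. By Lemma II.2, it improves by an unbounded factor on the worst-case error of every tight code, and on the guarantee of [1] for every generator matrix.

*Proof overview.* By Lemma II.2, a code can beat $m$ only if its errors lie in directions of high energy. Such a direction is exponentially unlikely to be missed by all fast workers. A matrix exponential moment makes this precise and gives (a). For (b) we average the $D$ results of a group with no fast member, and for (c) we use the best of them. See Section VI-F.

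### B. Comparison as the Deadline $T_{\rm dl}\to\infty$

Constant speeds and geometric convergence lead to levels $\lambda=e^{-T_{\rm dl}\zeta}$, where $\zeta\ge0$ is bounded and has a fixed law. The block length is optimized at each deadline.

**Theorem IV.2.** The following hold as $T_{\rm dl}\to\infty$, with constants depending on $R$ and the law of $\zeta$.

(a) Suppose $\zeta$ has a bounded density that is continuous and positive at a point $\zeta_R$ with $\Pr(\zeta\ge\zeta_R)=R$. Then both $M^*$ and $m$ are $\Theta(e^{-T_{\rm dl}\zeta_R})$.

(b) Suppose $\zeta=\zeta_1$ with probability $R$ and $\zeta=\zeta_2<\zeta_1$ otherwise. Then
$$m=\Theta\big(e^{-T_{\rm dl}(\zeta_1+\zeta_2)/2}\big),\qquad M^*=\Theta\big(m/\sqrt{T_{\rm dl}}\big).$$

The proof is in Section VI-G.

## V. Conclusions

Against soft stragglers, it can pay to spread a code's energy unevenly. The gain over tight frames can be logarithmic in the inverse error, and no larger.

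The results have several limits. The lower bounds concern uncorrelated residuals and worst-case systems, so a particular matrix $B$ may allow a smaller error. The extremal examples use long codes and very accurate fast workers, and we have not evaluated moderate lengths. We have not closed the factor $J$ between Theorems III.1 and III.2, or the factor eight in Theorem IV.1(c). Determining the optimal worst-case error for each individual profile is also left open.

## VI. Appendices

Throughout, $M=M(G)$ and $A=3/q$. Choose a quantile $\lambda_0$ with
$$\Pr(\lambda\ge\lambda_0)\ge q/3\ge\Pr(\lambda>\lambda_0).$$
Let $U$ satisfy $\Pr(U>x)=1/x$ for $x\ge1$. Direct integration gives
$$h(z)=\mathbb E\frac{zU}{1+zU}\ge\frac z{1+z}.\tag{4}$$

Set $b_i=g_i^\top F^{-1}g_i$ and $t_i=g_i^\top(F-w_ig_ig_i^\top)^{-1}g_i$. The variable $t_i$ is independent of $w_i$. The Sherman–Morrison formula gives $b_i=t_i/(1+w_it_i)$, so
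$$\tfrac12\min(t_i,\lambda_i)\le b_i\le\lambda_i.$$
Since $\sum_iw_ib_i=k-\operatorname{tr}F^{-1}$, we obtain
$$\frac1n\sum_i\mathbb E\phi(t_i)=R(1-M),\qquad \sum_i\mathbb E\psi(t_i)=\mathbb E\operatorname{tr}(GG^\top F^{-1}).\tag{5}$$

### A. Proof of Lemma II.1

Write $L_i$ for the columns of $L$. Then
$$\hat X-X=X(GL^\top-I)-\sum_iB^{l_i}Xg_iL_i^\top.\tag{6}$$
Completing the square shows that
$$Q(L)=\|LG^\top-I\|_F^2+\sum_i\lambda_i\|L_i\|^2$$
has minimum $\operatorname{tr}F^{-1}$, attained at $L=F^{-1}G\Lambda^{-1}$.

Let $B=\gamma\Pi$, where $\Pi$ is the cyclic shift and $\gamma=1-N^{-2}$, and let $C=I/N$. Set $l_i=\lceil\ln\lambda_i/\ln\gamma^2\rceil+d_i$, with independent $d_i$ uniform on $\{1,\dots,N\}$. Then
$$\gamma^{2N+2}\lambda_i\le\gamma^{2l_i}\le\lambda_i.$$
With probability at least $1-(n+1)^2/N$, the numbers $0,l_1,\dots,l_n$ are distinct modulo $N$. On this event all cross terms in the expected squared norm of (6) vanish, because $\operatorname{tr}\Pi^j=0$ for $j\not\equiv0$. The conditional squared error therefore lies between $\gamma^{2N+2}Q(L)$ and $Q(L)$. Off this event, its minimum lies in $[0,k]$. Letting $N\to\infty$ proves the first claim and $W\ge M$.

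On any instance, the matrix $P_{ij}=\operatorname{tr}(B^{l_i}C(B^{l_j})^\top)$ is positive semidefinite, with $P_{ii}\le\lambda_i$. The Schur product theorem gives $P\circ G^\top G\preceq\|GG^\top\|\Lambda$. Hence the sum in (6) has mean square at most $\|GG^\top\|\sum_i\lambda_i\|L_i\|^2$, as in [1]. The triangle and Cauchy–Schwarz inequalities bound the total by $(1+\|GG^\top\|)Q(L)$. ∎

### B. Proof of Lemma II.2

The ratio $\phi'(t)/\psi'(t)$ is the mean of $w$ under the weights $(1+wt)^{-2}$. For $t'>t$, the ratio $(1+wt)^2/(1+wt')^2$ decreases in $w$, so this mean is nonincreasing in $t$. Thus $\psi$ is an increasing convex function of $\phi$. For some $c>0$,
$$\psi(t)\ge m+c\,(\phi(t)-\phi(t_\nu)).$$
Averaging and using (5) gives
$$\tfrac1n\mathbb E\operatorname{tr}(GG^\top F^{-1})\ge m+cR(m-M).$$
This proves the second claim. For a tight code the left side is $M$, which proves the first.

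This argument does not use the column norms. For any $G$ of rank $k$, we may therefore apply it to $\tilde G=(R\,GG^\top)^{-1/2}G$. The last claim follows from
$$\|GG^\top\|\operatorname{tr}(G\Lambda^{-1}G^\top)^{-1}\ge R^{-1}\operatorname{tr}(\tilde G\Lambda^{-1}\tilde G^\top)^{-1}\ge R^{-1}\operatorname{tr}(I+\tilde G\Lambda^{-1}\tilde G^\top)^{-1}.\qquad∎$$

### C. Proof of Lemma III.1

Take $\varepsilon=1$ and $\sigma=s(1/u-1)\in[0,1]$. Let $\hat G=[\hat g_1,\dots,\hat g_n]$ and $\hat F=I+\hat G\Lambda^{-1}\hat G^\top$. We let $n\to\infty$ with all other parameters fixed.

*1) Limiting equations.* We use the standard resolvent method for deterministic equivalents, as in [14]. Put $\sigma_j=\sigma$ on heads and $\sigma_j=1$ on the tail. Define the bounded random variables
$$\hat M=\frac1k\operatorname{tr}\hat F^{-1},\qquad \hat s=\frac1n\sum_j\sigma_j(\hat F^{-1})_{jj},\qquad \rho=\frac1n\operatorname{tr}(\Lambda+\hat G^\top\hat G)^{-1}.$$
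The inverse of
$$\mathcal H=\begin{pmatrix}I&\hat G\\ \hat G^\top&-\Lambda\end{pmatrix}$$
has diagonal blocks $\hat F^{-1}$ and $-(\Lambda+\hat G^\top\hat G)^{-1}$. The symmetric part of $\operatorname{diag}(I,-I)\mathcal H$ is $\operatorname{diag}(I,\Lambda)$. Hence every principal submatrix of $\mathcal H$ has an inverse of norm at most $\max_iw_i=O(1)$.

Partition the indices into cells. A cell is a head together with its $D$ workers, a single tail problem, or a single ungrouped worker. For a cell $c$ with complement $\bar c$,
$$(\mathcal H^{-1})_{cc}=\big(\mathcal H_{cc}-\mathcal H_{c\bar c}(\mathcal H_{\bar c\bar c})^{-1}\mathcal H_{\bar cc}\big)^{-1}.$$
The entries of $\mathcal H_{c\bar c}$ are independent centered Gaussians of variance at most $1/n$, independent of $\mathcal H_{\bar c\bar c}$. The subtracted matrix therefore has a diagonal conditional mean, and its entries have conditional variance $O(1/n)$.

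Deleting a cell changes the inverse by a matrix of bounded rank and norm. Up to $O(1/n)$, the conditional mean is thus $\hat s$ at a worker and $-\sigma_j\rho$ at problem $j$. So, up to $O(n^{-1/2})$ in $L^2$, we may compute $(\mathcal H^{-1})_{cc}$ by dropping the Gaussian entries and replacing the diagonal entries $1$ and $-\lambda_i$ by $1+\sigma_j\rho$ and $-(\lambda_i+\hat s)$.

Write
$$\mu=\frac1{1+\rho},\qquad \hat Z_d=\Big(1+\sigma\rho+\sum_{i=1}^d\frac1{\lambda_i+\hat s}\Big)^{-1}.$$
The resulting diagonal entries are $\mu$ on the tail and a copy of $\hat Z_D$ at each head. At worker $i$ the entry is $-1/(\lambda_i+t)$. Here $t=\hat s$ for an ungrouped worker, and $t=\hat s+\hat Z_{D-1}$, formed from the other members, for a grouped one. The exact entry is $-1/(\lambda_i+t_i)$, with $t_i$ defined from $\hat G$, and $\sum_it_i/(\lambda_i+t_i)=k(1-\hat M)$.

These expressions are Lipschitz in $(\hat s,\rho)$ on a compact set, so the law of large numbers over cells holds uniformly. Every subsequential limit law of $(\hat M,\hat s,\rho)$ is therefore supported on solutions of
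$$\begin{aligned}
R\hat M&=(R-f/D)\mu+(f/D)\,\mathbb E\hat Z_D,\\
\hat s&=(R-f/D)\mu+(f/D)\,\sigma\,\mathbb E\hat Z_D,\\
R(1-\hat M)&=(1-f)\phi(\hat s)+f\,\mathbb E\phi(\hat s+\hat Z_{D-1}).
\end{aligned}\tag{7}$$

*2) Bounding the solutions.* Since $f/D\le R/2$ and $\sigma\hat Z_D\le\mu$, we have $R\mu/2\le\hat s\le R\mu$ and $\hat M\ge\mu/2$.

Suppose $\mu>2s/R$. Then $\hat s>s$, $\hat M>s$, and $1+\sigma\rho\le1+\sigma/s=1/u$. Thus $\hat Z_{D-1}\ge Z_{D-1}$, and the last equation of (7) contradicts (2).

Hence $\mu\le2s/R$ and $\hat s\le2s$. Also,
$$1+\sigma\rho\ge\max\{1,\sigma/\mu\}\ge\max\{1,\tfrac R2(1/u-1)\}\ge\frac R{4u}.$$
It follows that $\hat Z_D\le4Z_D/R$, and so $\hat M\le4R^{-2}(s+f\,\mathbb EZ_D/D)$.

With probability tending to one, $\|\hat g_i\|^2\le2$ for all $i$. On this event the normalized code has $F\succeq\hat F/2$. Averaging over the code proves the lemma. ∎

### D. Proof of Theorem III.1

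Taking $f=0$ in Lemma III.1 gives
$$\phi(s)\ge R(1-s)\quad\Longrightarrow\quad M^*\le8s/R^2.\tag{8}$$
This also holds for $s>1$, since $M^*\le1$. The choice $s=t_\nu$ proves $M^*\le C_Rm$.

For the other bound, let $D(\ell)=\lceil\ell/(2\ln A)\rceil$. Choose $\ell_0=\ell_0(R)\ge1$ so that, for $\ell\ge\ell_0$,
$$D(\ell)\ge2/R,\qquad \frac{A^{-D(\ell)}e^{\ell-1}}{D(\ell)+1}\ge\ell.\tag{9}$$
Set $\beta=36\ell_0J$, $s=\beta m_*$, and $\delta=R(1-m_*)-\phi(s)$. We must show $M^*\le C_Rs$. By (8), we may assume $s<1$, $\delta>0$ and $\phi(As)<R$.

*1) Locating the deficit.* We claim that
$$h(wm_*)-\frac{ws}{1+ws}\le\frac{ws}\beta\ln\frac{e\lambda}s\cdot\mathbf 1\{\lambda>s\}.\tag{10}$$
If $\lambda\le s$, put $z=wm_*\ge1/\beta$. The claim is equivalent to $\ln(1+1/z)\le\beta(1-h(z))$. By (4), $1-h(z)\ge1/(2+4z)$, and
$$(2+4z)\ln(1+1/z)\le2\ln(1+\beta)+4\le\beta.$$
If $\lambda>s$, use $h(wm_*)\le(ws/\beta)(\ln(2\beta)+\ln(\lambda/s))$ and $\ln(2\beta)\le\beta/2$. This proves (10).

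The inequality $\phi(As)<R$ gives $\Pr(\lambda\le s)\le R(1+1/A)\le R+q/3$. Consequently,
$$\Pr(s<\lambda\le\lambda_0)\ge q/3\ge\Pr(\lambda>\lambda_0).$$
The right side of (10) decreases in $\lambda$ on $(s,1]$. Taking expectations therefore yields
$$\delta\le\frac2\beta\,\mathbb E\Big[ws\ln\frac{e\lambda}s;\ s<\lambda\le\lambda_0\Big].$$

Split this range into the classes $2^j<\ln(e\lambda/s)\le2^{j+1}$, $j\ge0$. At most $J$ classes have positive probability. Take the one with the largest contribution, and put $\ell=2^j$ and $u=se^{\ell-1}\in[s,\lambda_0]$. Then
$$\delta\le\frac{\ell s}{9\ell_0}\,\mathbb E[w;\lambda>u].$$
On $[0,2u]$ we have $\phi'\ge\frac19\mathbb E[w;\lambda>u]$. Hence
$$\phi(s+z)-\phi(s)\ge\frac{\delta\ell_0z}{\ell s}\qquad(0\le z\le u).\tag{11}$$

*2) Choosing the groups.* If $\ell\le\ell_0$, then (11) gives $\phi(2s)\ge R(1-m_*)$, and (8) finishes the proof.

Otherwise take $D=D(\ell)$. With probability at least $A^{-D}$, all $D$ levels are at least $u$, and then $Z_D\ge u/(D+1)$. By (9), $\mathbb EZ_D\ge\ell s$. We may thus choose $f=\ell s/\mathbb EZ_D$. Since $Z_D\le Z_{D-1}\le u$, inequality (11) implies (2). Lemma III.1 now gives
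$$M^*\le8R^{-2}s(1+\ell/D)\le C_Rs.\qquad∎$$

### E. Proof of Theorem III.2

We first show that a small error requires many accurate workers.

**Lemma VI.1.** If $0<\epsilon<1$, $M<\epsilon^2/2$ and $\tau=2M/(R\epsilon^2)$, then $\Pr(\lambda\le\tau)>R(1-\epsilon)$.

*Proof.* Suppose not. Let $v_1,\dots,v_d$ be an orthonormal basis of the orthogonal complement of $\{g_i:\lambda_i\le\tau\}$. Then $\mathbb Ed\ge\epsilon k$ and $\sum_jv_j^\top Fv_j\le k+n/\tau$. By Cauchy–Schwarz, $\operatorname{tr}F^{-1}\ge d^2/(k+n/\tau)$. Hence $M\ge\epsilon^2/(1+1/(R\tau))$, which rearranges to $M\ge\epsilon^2/2$. ∎

The next lemma says that a random subset of unit vectors controls all but an exponentially small fraction of them. Its proof adapts the barrier method of [15], in the online form of [16], to high moments.

**Lemma VI.2.** Let $g_1,\dots,g_n$ be unit vectors, let $\chi_i$ be i.i.d. Bernoulli($p$) with $p>0$, and let $r\ge1$. There is a set $\mathcal I$, determined by the $\chi_i$, such that $\Pr(i\notin\mathcal I)\le2^{-r}$ for all $i$ and
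$$\sum_{i\in\mathcal I}g_ig_i^\top\preceq\frac{3r}p\Big(I+\sum_i\chi_ig_ig_i^\top\Big).$$

*Proof.* Let $\theta=p/(3r)$ and $H_0=I$. At step $i$, compute $z_i=g_i^\top H_{i-1}^{-1}g_i$. If $z_i\le2$, put $i$ in $\mathcal I$ and set
$$H_i=H_{i-1}+(\chi_i-\theta)g_ig_i^\top.$$
Otherwise set $H_i=H_{i-1}$. Since $2\theta<1$, every $H_i$ is positive definite. The matrix inequality follows from $H_n\succ0$.

Fix a unit vector $g$, and let $V_i=g^\top H_i^{-1}g$. At an accepted step, the Sherman–Morrison formula gives
$$\frac{V_i}{V_{i-1}}=1-\omega+\frac\omega{1+(\chi_i-\theta)z_i},\qquad \omega=\frac{|g^\top H_{i-1}^{-1}g_i|^2}{V_{i-1}z_i}\in[0,1].$$
Both $\omega$ and $z_i$ are determined before $\chi_i$ is revealed.

The function $z\mapsto\mathbb E(1+(\chi_i-\theta)z)^{-r}$ is convex on $[0,2]$ and equals $1$ at zero. At $z=2$ it is at most
$$\frac{1-p+p3^{-r}}{(1-2\theta)^r}\le\frac{1-2p/3}{1-2\theta r}=1.$$
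It is therefore at most $1$ on $[0,2]$. By convexity of the $r$th power, $V_i^r$ is a supermartingale starting at $1$. Taking $g=g_j$ gives $\mathbb Ez_j^r\le1$, and Markov's inequality completes the proof. ∎

We now prove the theorem. Since $m_*<1$, we may assume $M<1/8$.

*1) Truncated means.* Let $\tau=8M/R$ and $\chi_i=\mathbf 1\{\lambda_i\le\tau\}$. Lemma VI.1 gives $p\ge R/2$. Take the trace of the inequality in Lemma VI.2 against $F^{-1}$, and use $\chi_ib_i\le\chi_i\tau$. For $x>0$,
$$\frac1n\sum_i\mathbb E\min(b_i,x)\le3r\Big(\frac{RM}p+\tau\Big)+x2^{-r}\le ra_0+x2^{-r},$$
where $a_0=30M/R$. For $x\ge a_0$, the choice $r=1+\log_2(x/a_0)$ bounds this by $\frac32a_0\ln(ex/a_0)$.

Let $\tilde t=\min(t_i,\lambda_0)$ for an independent uniform index $i$. The event $\lambda_i\ge\lambda_0$ is independent of $t_i$ and has probability at least $q/3$. On it, $b_i\ge\tilde t/2$. Thus
$$\mathbb E\min(\tilde t,x)\le(9/q)\,a_0\ln(ex/a_0)\qquad(x\ge a_0).$$

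*2) Pareto domination.* Choose $c=c(R)\ge1$ with $c\ge(9/q)\ln(ec)$, and set $a=ca_0$. For $x\ge a$ we have $\ln(ex/a_0)\le\ln(ec)\ln(ex/a)$, so
$$\mathbb E\min(\tilde t,x)\le a\ln(ex/a)=\mathbb E\min(aU,x).$$
The comparison of the two expectations is trivial for $x<a$. For every $v>0$,
$$\frac{vt}{1+vt}=\int_0^\infty\min(t,x)\frac{2v^2}{(1+vx)^3}\,dx.$$
By (4), it follows that $\mathbb E[v\tilde t/(1+v\tilde t)]\le h(va)$. In particular, $\mathbb E\phi(\tilde t)\le\mathbb Eh(wa)$ and $\Pr(\tilde t=\lambda_0)\le2h(a/\lambda_0)$. Equation (5) now gives
$$R(1-M)\le\mathbb Eh(wa)+2h(a/\lambda_0).\tag{12}$$

*3) Comparison with $m_*$.* Write $m_*=\beta a$. It remains to bound $\beta$ in terms of $R$, so assume $\beta\ge1$. Then $m_*\ge M$, and (3) and (12) imply
$$\mathbb E[h(wm_*)-h(wa)]\le2h(a/\lambda_0).\tag{13}$$
The integrand is nonnegative.

By (3) and (4), $\Pr(wm_*>A)\le R+q/3$. So the event $\{wm_*\le A,\ \lambda\le\lambda_0\}$ has probability at least $q/3$. On it, $h(wa)\ge h(a/\lambda_0)$. Also, with $z=wm_*$,
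$$\frac{h(wm_*)}{h(wa)}=\frac{\beta\ln(1+1/z)}{\ln(1+\beta/z)}\ge\frac{\beta}{1+\ln\beta/\ln(1+1/A)}.$$
By (13), the last expression is at most $1+6/q$. It tends to infinity with $\beta$, so $\beta\le C_R$. Lemma II.1 supplies $W\ge M$. ∎

### F. Proof of Theorem IV.1

*1) The lower bound.* We may assume $M\le m$. Fix $\epsilon\in(0,1)$ and let $m<\epsilon^2/2$. Take $\tau$ from Lemma VI.1, put $\chi_i=\mathbf 1\{\lambda_i\le\tau\}$, and define
$$\alpha=-\ln\big(1-R(1-\epsilon)(1-e^{-1/\epsilon})\big),\qquad H=\sum_i(\alpha-\chi_i/\epsilon)g_ig_i^\top.$$
Then $\mathbb Ee^{\alpha-\chi_i/\epsilon}\le1$.

Tropp [17, Lemma 3.4] proved that independent Hermitian random matrices $Y_i$ satisfy
$$\mathbb E\operatorname{tr}\exp\sum_iY_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{Y_i}.$$
For the summands of $H$, each logarithm equals $\ln(\mathbb Ee^{\alpha-\chi_i/\epsilon})g_ig_i^\top\preceq0$. Hence $\mathbb E\operatorname{tr}e^H\le k$.

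Work in an eigenbasis of $F^{-1}$, with eigenvalues $\mu_j\in(0,1]$. We have
$$\mu_jH_{jj}=\mu_j\ln(1/M)+\mu_j\ln(Me^{H_{jj}})\le\mu_j\ln(1/M)+M(e^H)_{jj}.$$
Summing and taking expectations gives $\mathbb E\operatorname{tr}(F^{-1}H)\le kM\ln(e/M)$. By Lemma II.2 and $\chi_ib_i\le\tau$, the left side is at least $\alpha nm-n\tau/\epsilon$. Therefore
$$\alpha\frac mM\le R\ln\frac1m+R\ln\frac mM+R+\frac2{R\epsilon^3}.$$
As $m\to0$, this yields $m/M\le(R/\alpha+o(1))\ln(1/m)$, uniformly in the code and profile. Finally, $\alpha\to\ln(1/q)$ as $\epsilon\to0$. This proves (a).

*2) The construction.* Let $D$ be large and set $\delta=q^D/D$. A worker is *fast* with probability $R-\delta$, and then has level $\eta$. Otherwise its level has a law $\nu_0$, specified below. Use Algorithm 1 with $f=1$, $\sigma=0$, and $n$ divisible by $D$.

Let $n_1$ count the fast workers, and let $n_0$ count the groups with no fast member. Then
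$$\frac{\mathbb E(n_1+n_0)}n=R-\delta+\frac{(q+\delta)^D}D>R,\qquad \frac{\mathbb En_0}k=(1+o(1))\frac\delta R,$$
where $o(1)$ now refers to $D\to\infty$. By the law of large numbers, we can fix $n$ so that the event $\Omega=\{n_1+n_0\ge k\}$ fails with probability at most $\delta/D^3$. When it fails, we output zero.

On $\Omega$, choose the first fast member of each group that has one as its leader. Subtracting the leader's $\hat g_i$ from those of the other fast members cancels the head. This gives
$$n_1-(n_g-n_0)\ge k-n_g$$
vectors supported on the tail. Given the leaders' vectors, they are independent nondegenerate Gaussians, so they span the tail space almost surely. Fix the $\xi_i$ so that this holds for all of the finitely many patterns in $\Omega$. Then fix $\varepsilon$ so that $c_i=\|\hat g_i\|$ satisfies $c_i^2\le1+1/D$ for all $i$.

The fast columns now span the tail and every head that has a fast member. Linear combinations of the fast results recover these solutions with MSE $O_G(\eta)$ on every instance. For a member $i$ of a remaining group $a$, subtract the estimated tail contribution from $c_iy_i$. This gives an estimate
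$$x_a-c_iB^{l_i}Xg_i+O_G(\sqrt\eta)\tag{14}$$
of the head solution $x_a$, where the last term is measured in root mean square. We choose $\eta$ last, so these terms are negligible.

As $\eta\to0$, the positive root of (1) converges to the root of
$$(q+\delta)\,\mathbb E_{\nu_0}\frac{(w+R)t}{1+wt}=\delta,$$
and $m$ tends to $m_0=(q+\delta)\mathbb E_{\nu_0}[t/(1+wt)]$. Since $t/(1+wt)$ decreases in $w$, Chebyshev's association inequality gives
$$\frac\delta{\mathbb E_{\nu_0}w+R}\le m_0\le\delta.\tag{15}$$
Both choices of $\nu_0$ below have $w\le D$. Thus $\ln(1/m)=(1+o(1))D\ln(1/q)$, that is,
$$\kappa_R\ln(1/m)=(1+o(1))RD.\tag{16}$$

*3) Proof of (b).* Let $\nu_0$ be the point mass at $1/D$, and average the $D$ estimates (14). On $\Omega$, this decoder has $LG^\top=I$ and
$$Q(L)\le n_0(1+1/D)/D^2+O_G(\eta).$$
Hence $M(G)\le(1+o(1))\delta/(RD^2)$. By (15), $m\ge(1-o(1))\delta/D$. Equation (16) proves (b).

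*4) Proof of (c).* Let $\nu_0$ have distribution function $(2/D)\ln(Dx)$ on $[1/D,1)$, with its remaining mass at $1$. Then
$$\mathbb E_{\nu_0}w\le1+\int_{1/D}^1\frac{2\,dx}{Dx^2}\le3,\qquad \mathbb E_{\nu_0}\min_{i\le D}\lambda_i\le\frac1D+\int_{1/D}^1\frac{dx}{(Dx)^2}\le\frac2D.$$
Use only the estimate (14) with the smallest level. Its error bound does not involve correlations between stragglers, so
$$W(G)\le(1+o(1))\frac{2\delta}{RD}.$$
By (15), $m/W(G)\ge(1-o(1))RD/(6+2R)$. Since $6+2R<8$, equation (16) proves (c) for large $D$. ∎

### G. Proof of Theorem IV.2

Write $T=T_{\rm dl}$.

For (a), let $\pi$ be the density of $\zeta$, and let $g(z)$ be either $h(z)$ or $z/(1+z)$. The function $g(e^v)-\mathbf 1\{v\ge0\}$ is integrable on $\mathbb R$. Call its integral $c_g$. For $s=e^{c-T\zeta_R}$ with $c$ fixed, dominated convergence gives
$$T\big(\mathbb Eg(ws)-R\big)=\int\big(g(e^{c+v})-\mathbf 1\{v\ge0\}\big)\,\pi(\zeta_R+v/T)\,dv\ \longrightarrow\ \pi(\zeta_R)(c+c_g).$$
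Also $Ts\to0$, since $\zeta_R>0$. By monotonicity in (1) and (3), both $t_\nu$ and $m_*$ are $\Theta(e^{-T\zeta_R})$. Theorems III.1 and III.2 give $c_Rm_*\le M^*\le C_Rm$, which proves (a).

For (b), write $\lambda_{\rm f}=e^{-T\zeta_1}$ and $\lambda_{\rm s}=e^{-T\zeta_2}$. Equations (1) and (3) become
$$\frac{R\lambda_{\rm f}}{\lambda_{\rm f}+t_\nu}=\frac{qt_\nu}{\lambda_{\rm s}+t_\nu}+R\psi(t_\nu),\qquad R\big(1-h(m_*/\lambda_{\rm f})\big)=q\,h(m_*/\lambda_{\rm s})+Rm_*.$$
In each equation, the left side decreases and the right side increases in the unknown. Since $0\le\psi(t)\le t/\lambda_{\rm s}$, the first gives $t_\nu=\Theta(\sqrt{\lambda_{\rm f}\lambda_{\rm s}})$.

In the second, test constant multiples of $\sqrt{\lambda_{\rm f}\lambda_{\rm s}/T}$. Using $1-h(z)\sim1/(2z)$ as $z\to\infty$ and $h(z)\sim z\ln(1/z)$ as $z\to0$, we obtain
$$m_*^2\sim\frac{R\,\lambda_{\rm f}\lambda_{\rm s}}{q(\zeta_1-\zeta_2)T}.$$
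Here $J\le2$, so Theorems III.1 and III.2 give $M^*=\Theta(m_*)$. ∎

## References

[1] Y. Yang, P. Grover, and S. Kar, "Coding method for parallel iterative linear solver," arXiv:1706.00163, 2017. See also "Coded distributed computing for inverse problems," *NIPS*, 2017.

[2] V. K. Goyal, J. Kovačević, and J. A. Kelner, "Quantized frame expansions with erasures," *Appl. Comput. Harmon. Anal.*, vol. 10, 2001.

[3] M. Haikin and R. Zamir, "Analog coding of a source with erasures," *IEEE ISIT*, 2016.

[4] M. Haikin, R. Zamir, and M. Gavish, "Frame moments and Welch bound with erasures," arXiv:1801.04548, 2018.

[5] M. Haikin, M. Gavish, D. G. Mixon, and R. Zamir, "Asymptotic frame theory for analog coding," *Found. Trends Commun. Inf. Theory*, vol. 18, no. 4, 2021.

[6] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543, 2023.

[7] C. Karakus, Y. Sun, S. Diggavi, and W. Yin, "Straggler mitigation in distributed optimization through data encoding," *NIPS*, 2017.

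[8] R. Yosibash and R. Zamir, "Frame codes for distributed coded computation," arXiv:2102.03759, 2021.

[9] D. Tse and S. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[10] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, 2022.

[11] A. M. Tulino, G. Caire, S. Shamai, and S. Verdú, "Capacity of channels with frequency-selective and time-selective fading," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[12] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[13] P. Gopalan, C. Huang, H. Simitci, and S. Yekhanin, "On the locality of codeword symbols," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] W. Hachem, P. Loubaton, and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, vol. 17, 2007.

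[15] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[16] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," *APPROX/RANDOM*, 2016.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
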